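# Where does learning with non-trivial savings stop?

Claude

*Autonomous unpublished manuscript*

## Abstract

Servedio and Tan showed that depth-$d$ circuits of size $2^{n^{1/(d-1)-\varepsilon}}$ and branching programs of size $n^{2-\varepsilon}$ can be learned in time $2^{n-n^{\Omega(1)}}$. These size limits come from the lower bounds of Håstad and Nečiporuk. We show that improving either exponent would give an attack on Goldreich's candidate one-way function. In more detail,

1. We construct, unconditionally, lossless expanders with $2^n$ edges in which the vertices of a given edge can be listed in almost linear time and small space.
2. We show that a non-trivial learner or a natural proof for depth-$d$ circuits of size $2^{n^{1/(d-1)+\varepsilon}}$, for any $d\ge3$ and $\varepsilon>0$, would invert Goldreich's function on some lossless expanders for *every* balanced predicate. So if even one family of predicates is secure on expanders, the natural proofs barrier sits exactly at Håstad's exponent at every depth.
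3. Under a stronger form of the conjecture, with a streaming predicate, the same holds for branching programs and switching networks of size $n^{2+\varepsilon}$.

## 1 Introduction

A class that can be learned cannot look random. An algorithm that learns a circuit class noticeably faster than memorization can tell the truth tables of that class from random strings. It therefore gives a natural proof against the class, in the sense of Razborov and Rudich [RR97].

Servedio and Tan [ST17] asked which classes can be learned with *non-trivial savings*, meaning in time $2^{n-\omega(\log n)}$. They turned two classical lower bound methods into learning algorithms: random restrictions [Hås86] for depth-$d$ circuits of size almost $2^{n^{1/(d-1)}}$, and Nečiporuk's method [Neč66] for branching programs of size almost $n^2$. Later work has increased the savings for small circuits, such as depth-three circuits of polynomial size [CFPS26]. The two size exponents have not moved. Even the recent $2^{\omega(\sqrt n)}$ depth-three lower bound [Ope26] does not reach $2^{n^{0.51}}$.

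Cryptography has so far not explained these exponents. Sufficiently secure pseudorandom functions in $\mathsf{NC}^1$ rule out natural proofs at size $2^{n^{c/(d-1)}}$ for some constant $c$. This leaves a gap at every depth, and says nothing about depth three unless $c<2$.

**This work: matching limits.** We show that both exponents are optimal, assuming that expansion makes Goldreich's function [Gol00] hard to invert for some choice of predicate.

| Class | Learnable at size [ST17] | No learner or natural proof at size | Assumption |
|---|---|---|---|
| $\mathsf{AC}^0$, LTF-of-$\mathsf{AC}^0$, Parity-of-$\mathsf{AC}^0$, of total depth $d\ge3$ | $2^{n^{1/(d-1)-\varepsilon}}$ | $2^{n^{1/(d-1)+\varepsilon}}$ | Conjecture A |
| Branching programs, switching networks | $n^{2-\varepsilon}$ | $n^{2+\varepsilon}$ | Conjecture B |

(The second upper bound is stated in [ST17] for size $n^{1.99}$. Its proof gives any exponent below 2.)

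Our reductions are unconditional, but the conjectures are strong. They concern all good expanders, and similar conjectures for particular predicates have been refuted. Section 2 discusses their status. We have not been able to replace them by an assumption about random instances, such as LWE.

**The idea in brief.** Goldreich's function assigns a secret bit to each vertex of a hypergraph and outputs, for each edge, a fixed predicate of the bits on that edge. If the edges are indexed by $x\in\{0,1\}^n$, the output is a truth table.

Suppose one entry of this table can be computed with $n^{1+\varepsilon}$ queries to $x$ and $n^\varepsilon$ bits of memory. Cut the computation into $\sqrt n$ segments, guess the memory at each cut, and check each segment with a CNF. The result is a depth-three circuit of size $2^{O(n^{1/2+\varepsilon})}$.

There are two obstacles. First, the vertices of one edge take more than $n$ bits to describe, and a change to any one bit of $x$ must change almost all of them. We can afford neither to store them nor to compute each from scratch. Second, the predicate has almost $n$ inputs and may itself be hard to compute.

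**Relation to previous work.** Applebaum and Raykov [AR16] built pseudorandom functions from Goldreich's function on succinct expanders. Oliveira, Santhanam and Tell [OST19] observed that an expander with a simple neighbor function forces either an attack on Goldreich's function or a limitation on natural proofs. We follow their strategy. What is new is a construction efficient enough to meet the known lower bounds, and in the constant-depth case to do so for an arbitrary predicate.

Loff, Sherif, Talebanfard and Ugazio [LSTU26] ask whether the natural proofs barrier can be moved to Håstad's exponent, and propose a candidate. They prove an unconditional barrier at size $2^{n^{7/(d-5)}}$ for properties that are themselves in $\mathsf{AC}^0$. Ours is conditional, but has the right exponent and covers all natural properties. Fan, Li and Yang [FLY22] give extremely efficient pseudorandom functions against adversaries that see only a small part of the truth table. A learner with small savings sees far more.

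### 1.1 Our techniques and results

Section 2.1 reduces inversion to distinguishing, by a variant of the reductions in [App13, AR16].

Section 3 contains the main construction. Its key lemma says that about $L$ shallow random decision trees form a lossless expander on *every* error-correcting code of length $L$. The trees are adaptive, so points that have been separated go on to use independent randomness. This allows a union bound over all small sets of codewords.

We pass from codes to the whole cube by repeatedly taking sparse syndromes. This step borrows from efficiently encodable codes [Spi96, GHK+13]. To handle an arbitrary predicate, we compose a constant number of expanders of arity about $n^\varepsilon$.

Section 4 treats branching programs, where the memory budget falls to $(1+\varepsilon)\log n$ bits. There we compute the whole expander in one reversible register, whose contents also determine which variable is read next.

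## 2 Preliminaries

Logarithms are base 2, and all constructions are non-uniform. A branching program of *length* $T$ and *width* $W$ has $T+1$ layers of at most $W$ nodes. Each non-final node queries a variable and moves to the next layer. Different nodes in a layer may query different variables.

We use one tail bound repeatedly. Suppose each of at most $m$ events has probability at most $\theta/6$, conditioned on the outcomes of the earlier ones. Then

$$\Pr[\text{at least }\theta m\text{ of them occur}]\le 2^{-\theta m}.\tag{1}$$

**Learners and natural properties.** We allow more than the exact learning model of [ST17]. A *non-trivial learner* is a randomized algorithm that uses membership and equivalence queries and runs in time $2^n/n^2$. With probability at least $1/2$, it must output a circuit agreeing with the target on 51% of inputs.

A *natural property* against a class $\mathcal C$ is a set of truth tables that has density $2^{-O(n)}$, is recognized by circuits of size $2^{O(n)}$, and contains no function of $\mathcal C$.

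We say $\mathcal C$ *contains pseudorandom functions* if it supports distributions $\mathcal F_n$ such that, for every $c$ and all large $n$, no circuit of size $2^{cn}$ distinguishes the truth table of $\mathcal F_n$ from uniform with advantage $2^{-cn}$. The following is standard [RR97, OS17].

**Observation 1.** *A class that contains pseudorandom functions has no natural property against it and no non-trivial learner.*

*Proof.* A natural property is a distinguisher. Given a learner and a truth table, answer the learner's queries from the table and accept if its output has 51% agreement. This takes size $2^{O(n)}$ and accepts members of the class with probability at least $1/2$. For fixed coins there are only $2^{o(2^n)}$ transcripts, and hence that many possible outputs. So a random table is accepted with probability $o(1)$. Now fix the coins. □

**Goldreich's function.** An edge of a $k$-uniform hypergraph is an ordered tuple of $k$ distinct vertices. The hypergraph is an *$(r,\eta)$-expander* if any $s\le r$ edges cover at least $(1-\eta)ks$ vertices.

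For a hypergraph $G$ on vertex set $V$ and a predicate $P:\{0,1\}^k\to\{0,1\}$, define

$$f_{G,P}(z)=\big(P(z_e)\big)_{e\in G},\qquad z\in\{0,1\}^V.$$

A circuit *breaks* $(G,P)$ if it recovers a uniformly random $z$ from $f_{G,P}(z)$ with probability at least $1/3$.

**Conjecture A.** *There are $\eta>0$ and balanced predicates $(P_k)$ such that the following holds for every $\gamma>0$ and all large $N$. Let $H$ be a $k$-uniform $(r,\eta)$-expander with $N$ vertices and at most $N^2$ edges, where*

$$(\log N)^\gamma\le\log r\le k\le\log N.$$

*Then no circuit of size $N^2$ breaks $(H,P_k)$.*

**Conjecture B.** *The same statement holds in the range*

$$r\ge(\log N)^{1+\gamma},\qquad \log N\le k\le(\log N)^2,$$

*for some balanced predicates $P_k$ computed by branching programs of width $k^{o(1)}$ that read their inputs once, in order.*

Goldreich [Gol00] conjectured, for $N$ edges and a random predicate, that inversion takes time exponential in the expansion. Versions with more edges appear in [AR16]. Conjecture A asks only for hardness quasipolynomial in $r$, whereas Conjecture B asks for hardness $2^{r^{1-o(1)}}$.

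The words "there are predicates" matter. Expansion does not guarantee pseudorandomness for certain low-complexity predicates [OST19], for noisy XOR [BLRS26], or for XOR-MAJ [HS26]. We know of no attack that applies to all predicates. A candidate for Conjecture A is the parity of half the inputs, XORed with a random function of the other half. For Conjecture B, one can replace the random function by a random read-once permutation program of slowly growing width.

### 2.1 A first step: from distinguishing to inverting

**Lemma 2.1.** *Let $G$ be a $k$-uniform $(r,\eta)$-expander and let $P$ be balanced. Suppose a circuit $D$ distinguishes $f_{G,P}(z)$ from uniform with advantage $1/M$. Here $M$ is sufficiently large and bounds $k$, $r$, the size of $D$, and the numbers of vertices and edges of $G$.*

*Then for every $N\ge M^{20}$ there is a $k$-uniform $(r,\eta+7/k)$-expander $H$, with $N+1$ vertices and $O(NM^7\log N)$ edges, such that a circuit of size $O(NM^7\log N)$ breaks $(H,P)$.*

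*Proof.* Replace the occurrences of vertices in the edges of $G$, one at a time, by new vertices. This never decreases expansion. After at most $M^2$ replacements the edges are disjoint, so the output is uniform. Hence some replacement changes the acceptance probability of $D$ by at least $M^{-3}$. Say it turns $G'$ into $G''$ by replacing an occurrence of $v$ with $v^*$.

Let $p_{bb'}$ be the acceptance probability on $G''$ given $z_v=b$ and $z_{v^*}=b'$. The acceptance probability on $G'$ is $(p_{00}+p_{11})/2$. On $G''$ it is the average of all four values. So for some $b$,

$$|p_{b0}-p_{b1}|\ge2M^{-3}.$$

Let $U$ be the set of the other vertices of $G''$, so $|U|\le2M^2$. The vertex set of $H$ is $\{0\}\cup[N]$. For each $u\in[N]$, include $K=\lceil8M^6\ln N\rceil$ copies of $G''$. In each copy, send $v$ to $0$, send $v^*$ to $u$, and map $U$ into $[N]\setminus\{u\}$ by an independent random injection.

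*Recovery.* With probability $1/2-o(1)$, the secret has $z_0=b$ and weight $N/2\pm N^{2/3}$ on $[N]$. Fix such a secret. In each copy, the bits placed on $U$ are within statistical distance $O(M^2N^{-1/3})\le M^{-3}/2$ of uniform.

So $D$ accepts each copy belonging to $u$ independently, with probability within $M^{-3}/2$ of $p_{b,z_u}$. By Hoeffding's inequality, comparing the acceptance frequency with $(p_{b0}+p_{b1})/2$ recovers $z_u$ except with probability $2N^{-4}$. Thus all of $z$ is recovered with probability $1/2-o(1)$ over $H$ and $z$.

*Expansion.* Fix $s\le r$ edges of $H$. Counting separately in each copy, they contain at least $((1-\eta)k-2)s$ and at most $ks\le M^2$ vertices of $U$. Reveal the images of these vertices in turn. Each repeats an earlier image with probability at most $2M^2/N$. The probability of $5s$ repeats is therefore at most $(2M^4/N)^{5s}\le N^{-3s}$.

There are at most $N^{2s}$ choices of edges, so $H$ has the claimed expansion with probability $1-o(1)$. By averaging, some $H$ has both properties. □

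## 3 Beyond random restrictions: pseudorandom functions in almost linear time and small space

We describe hypergraphs by families of maps. For $h=(h_1,\dots,h_k)$ with $h_j:X\to Y$, and for $A\subseteq X$, put

$$\mathrm{loss}_h(A)=\frac1k\sum_{j=1}^k\big(|A|-|h_j(A)|\big).$$

Call $h$ *$(r,\eta)$-lossless on $X$* if $\mathrm{loss}_h(A)\le\eta|A|$ whenever $|A|\le r$. Equivalently, the edges $((1,h_1(x)),\dots,(k,h_k(x)))$ for $x\in X$ form an $(r,\eta)$-expander on the vertex set $[k]\times Y$.

**Lemma 3.1** (Chain rule)**.** *Let $\pi:X\to X'$. Suppose $(h_j)_{j\le k}$ is $(r,\eta)$-lossless on $X'$, and $(g_j)_{j\le k}$ is $(r,\eta')$-lossless on every fiber of $\pi$. Then the maps $x\mapsto(h_j(\pi(x)),g_j(x))$ are $(r,\eta+\eta')$-lossless on $X$.*

*Proof.* Let $|A|\le r$, and give each $y\in X'$ the weight $|A\cap\pi^{-1}(y)|$. Fix $j$. Among fibers with the same value of $h_j$, keep one of largest weight and discard the others. If $A_c$ is the set of $y$ of weight at least $c$, then the number of points discarded is

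$$\sum_{c\ge1}\big(|A_c|-|h_j(A_c)|\big).\tag{2}$$

Its average over $j$ is at most $\eta\sum_c|A_c|=\eta|A|$.

Next, within each fiber, keep one point for each value of $g_j$. This discards at most $\eta'|A|$ points on average. The remaining points have distinct images. □

A subset of $\{0,1\}^L$ is *$\delta$-separated* if any two of its points differ in at least $\delta L$ coordinates. We view a decision tree as the map from an input to its sequence of answers.

**Lemma 3.2** (Decision trees are lossless on codes)**.** *Let $L\ge2$ and $\rho\ge1$ be integers, let $\delta,\eta\in(0,1)$, and let $M\ge2L\rho/\eta$. There are $M$ complete decision trees on $\{0,1\}^L$, of depth $\rho\lceil\delta^{-1}\ln(6\rho/\eta)\rceil$, that are $(2^\rho,\eta)$-lossless on every $\delta$-separated set.*

*Proof.* Let $\theta=\eta/\rho$ and $q=\lceil\delta^{-1}\ln(6/\theta)\rceil$. We build the trees in $\rho$ stages of $q$ levels each. Write $\tau^i=(\tau^i_j)_{j\le M}$ for the family after $i$ stages. We maintain that

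$$\mathrm{loss}_{\tau^i}(A)\le i\theta|A|\quad\text{for all $\delta$-separated $A$ with }|A|\le2^i.\tag{3}$$

This is trivial for $i=0$. In stage $i$, label each new internal node with an independent uniform coordinate.

Fix $A$ as in (3), and split it into $A_1$ and $A_2$ of size at most $2^{i-1}$. At each old leaf reached by both parts, choose one point from each part. Say the leaf *fails* if these two points receive the same $q$ new answers.

Different leaves fail independently, each with probability at most $(1-\delta)^q\le\theta/6$. There are at most $M|A|$ such leaves over all the trees. By (1), fewer than $\theta M|A|$ of them fail, except with probability $2^{-2L|A|}$. Since $\sum_{s\ge1}2^{Ls}2^{-2Ls}<1$, some labeling achieves this for every $A$.

In tree $j$,

$$|\tau_j^i(A)|\ge|\tau_j^{i-1}(A_1)|+|\tau_j^{i-1}(A_2)|-\#\{\text{failed leaves of tree }j\}.$$

Averaging over $j$ gives

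$$\mathrm{loss}_{\tau^i}(A)\le\mathrm{loss}_{\tau^{i-1}}(A_1)+\mathrm{loss}_{\tau^{i-1}}(A_2)+\theta|A|,$$

which proves (3). □

Standard sparse parity checks divide the cube into separated sets.

**Fact 3.3.** *Let $L\ge3$, $w\ge1$ and $W\ge4w\ln L$ be integers. There is a linear map $\mathbb F_2^L\to\mathbb F_2^{\lceil L/w\rceil}$ in which every output depends on at most $W$ inputs and every fiber is $1/(2W)$-separated.*

*Proof.* Let each output be the sum of $W$ independent uniform coordinates. On a vector of weight $s\le L/(2W)$, an output equals 1 with probability

$$\frac{1-(1-2s/L)^W}{2}\ge\frac{sW}{2L}.$$

So the vector lies in the kernel with probability at most $e^{-sW/(2w)}\le L^{-2s}$. Take a union bound over all such nonzero vectors. □

### 3.1 The construction for an arbitrary predicate

**Theorem 2.** *Fix $\varepsilon>0$ and any balanced predicates $(P_k)$. There are distributions $\mathcal F_n$ on branching programs of length $n^{1+\varepsilon}$ and width $2^{n^\varepsilon}$ with the following property.*

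*Suppose that for some integer $c\ge1$ and infinitely many $n$, a circuit of size $2^{n^c}$ distinguishes the truth table of $\mathcal F_n$ from uniform with advantage $2^{-n^c}$. Then for some $\gamma>0$ and infinitely many $N$, there is a $k$-uniform $(r,o(1))$-expander $H$ such that*

1. *$H$ has $N$ vertices and $N^{1+o(1)}$ edges, with $(\log N)^\gamma\le\log r\le k\le\log N$;*
2. *a circuit of size $N^{1+o(1)}$ breaks $(H,P_k)$.*

*In particular, under Conjecture A such branching programs contain pseudorandom functions.*

*Proof.* Fix an integer $t>\max(11,1/\varepsilon)$. Throughout, $n$ is large and implicit constants may depend on $t$. Set

$$k=\lceil n^{1/t}\rceil,\qquad w=\lceil n^{1/t^3}\rceil,\qquad r=2^w,\qquad W=\lceil4w\ln n\rceil.$$

**The hypergraphs.** We define sets $X_0,\dots,X_t$ of *records*. A record consists of one *stored* string and some *virtual* strings. Their number and lengths depend only on the level, and $X_i$ contains all records of that format. A record in $X_0$ has an empty stored string and one virtual string, the input $x$.

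The maps $h^i_1,\dots,h^i_k:X_i\to X_{i+1}$ treat each virtual string $u$, of length $L\le n$, as follows.

1. Put $y_0=u$. Apply Fact 3.3 repeatedly to obtain strings $y_1,y_2,\dots$ of lengths $L_b=\lceil L/w^b\rceil$. Stop at the first string $y_a$ of length at most $k$. Note that $a\le t^3$.
2. For each $b<a$, apply Lemma 3.2 on $\{0,1\}^{L_b}$ with $\rho=w$, $\delta=1/(2W)$ and $\eta=1/\log n$, taking $k\lceil L_bw^2/k\rceil$ trees. Their depth is at most $w^3$.
3. Divide these trees into $k$ equal groups. Let $u_{b,j}$ be the concatenation of the answers of group $j$ on $y_b$. Its length is at most $L_bw^6/k$.

The stored string of the image under $h^i_j$ is the old stored string followed by all the strings $y_a$. Its virtual strings are all the strings $u_{b,j}$.

A record at level $i$ thus has at most $t^{3i}=O(1)$ virtual strings, each of length at most $n(w^6/k)^i$. Its stored string has length $O(k)$. In particular $|X_i|\le2^n$, and a record at level $t$ has $O(k)$ bits in total.

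**Expansion.** A group of trees separates any points that one of its trees separates. So the $k$ groups are $(r,1/\log n)$-lossless on each fiber of $y_b\mapsto y_{b+1}$.

Start from the identity maps on $y_a$, which have no loss, and apply Lemma 3.1 for $b=a-1,\dots,0$. This shows that the maps applied to $u$ are $(r,a/\log n)$-lossless. Now apply Lemma 3.1 once for each virtual string, with $\pi$ the projection that deletes that string. The stored string is copied and so has no loss.

Hence $h^i$ is $(r,O(1/\log n))$-lossless. Let $G_i$ be its hypergraph.

**The function.** Take a complete $k$-ary tree of depth $t$. Give each leaf $\nu$ an independent uniformly random function $F_\nu:X_t\to\{0,1\}$. For a node $\nu$ at depth $i<t$ with children $\nu1,\dots,\nu k$, define

$$F_\nu(\xi)=P_k\big(F_{\nu1}(h^i_1(\xi)),\dots,F_{\nu k}(h^i_k(\xi))\big),\qquad\xi\in X_i.\tag{4}$$

Let $\mathcal F_n$ be the distribution of the function at the root.

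**Length and width.** We evaluate (4) depth first. Stored strings are kept in memory. A bit of a virtual string is recomputed from $x$ whenever it is needed. An internal call computes its strings $y_a$ once, and then makes its $k$ recursive calls. A leaf call computes its whole record and looks up the answer.

The trees, parity checks, predicate and leaf functions are all built into the transitions of the branching program. Only queries to $x$ and bits of memory need to be counted.

Define the *cost* of a string to be its length times the maximum number of queries to $x$ used to compute one of its bits. Let $u$ have length $L$ and cost $\kappa$.

- The string $y_b$ has length at most $2L/w^b$, and each of its bits uses at most $W^b$ bits of $u$. Its cost is at most $2(W/w)^b\kappa\le w\kappa$.
- A bit of $u_{b,j}$ is found by running one tree, which uses at most $w^3$ bits of $y_b$. So $u_{b,j}$ has cost at most $w^{10}\kappa/k$.

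Virtual strings at level $i$ therefore have cost at most $n(w^{10}/k)^i$. There are $k^i$ calls at that level, so the total number of queries is

$$O\Big(\sum_{i=0}^tk^i\cdot w\cdot n(w^{10}/k)^i\Big)=O(nw^{10t+1})\le n^{1+\varepsilon}.$$

Each active call keeps $O(k)$ bits, including the answers of its children. Computing a virtual bit takes a recursion of constant depth, with $O(w^3+\log n)$ bits per frame. The width is $2^{O(k)}\le2^{n^\varepsilon}$.

**Security.** By (4), the truth table of $F_\nu$ is $f_{G_i,P_k}$ applied to the truth tables of its children. Working upward from the leaves, replace the functions at the $O(n)$ internal nodes, one at a time, by independent uniform functions. At the end the root is uniform.

Some replacement changes the distinguisher's acceptance probability by $\Omega(2^{-n^c}/n)$. Fix the randomness outside that node's subtree so as to preserve this gap. The root's truth table can be computed from that node's truth table in size $2^{O(n)}$. We obtain a distinguisher for some $f_{G_i,P_k}$ that satisfies Lemma 2.1 with $M=2^{n^{c+1}}$.

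Apply that lemma with $N=2^{n^{c+2}}$. The conclusion follows with $\gamma=1/(2t^3(c+2))$. □

### 3.2 An application of Theorem 2: constant-depth circuits

We use the standard divide-and-conquer simulation of small space [Nep70], proved in Appendix A.

**Fact 3.4.** *Fix $d\ge3$. A branching program of length $T$ and width $2^S$, where $S\ge1$, has a depth-$d$ circuit of size $2^{O(ST^{1/(d-1)})}$. Its output gate is an OR in which at most one input is ever true.*

**Corollary 3.5.** *Assume Conjecture A. For every $d\ge3$ and $\varepsilon>0$, depth-$d$ circuits of size $2^{n^{1/(d-1)+\varepsilon}}$ contain pseudorandom functions. Hence they admit no non-trivial learner and no natural property. The same holds for LTF-of-$\mathsf{AC}^0$ and Parity-of-$\mathsf{AC}^0$ circuits of this size and total depth.*

*Proof.* Apply Theorem 2 with $\varepsilon/2$, and then Fact 3.4. The output gate is a threshold gate. It may also be replaced by a parity gate, since its inputs are mutually exclusive. Now use Observation 1. □

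For example, a natural proof of a $2^{n^{0.51}}$ lower bound for depth-three circuits would refute Conjecture A. So would a natural proof that some function needs time $n^{1.01}$ on branching programs with space $n^{0.01}$.

## 4 The limit of Nečiporuk's method

For a branching program of size $n^{2+\varepsilon}$, we can afford length and width only slightly above $n$. We need $r\ge n^{1+\varepsilon}$, so there is room for just one register of about $\log r$ bits. That register must hold the current vertex and also choose the next query. We make its updates reversible, so that expensive earlier values can be recovered without storing them.

### 4.1 Lossless expansion in one register

Let $r=2^\rho$, let $0<\theta<1$, and let $W$ be a positive integer. The register takes values in

$$\Omega=[C]\times\mathbb F_2^q,\qquad C=\lceil12r/\theta\rceil,\quad q=\lceil\log_{4/3}(6/\theta)\rceil.$$

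The first component of a state is its *cell*. A *step* consists of a permutation $\phi$ of $\Omega$ and, for each cell $c$, a linear map $\ell_c:\mathbb F_2^L\to\mathbb F_2^q$ in which each output depends on at most $2W$ inputs. On input $y$, the step acts by

$$\omega\longmapsto(c,\ s+\ell_c(y)),\qquad\text{where }(c,s)=\phi(\omega).$$

For each $y$ this is a permutation of $\Omega$.

**Lemma 4.1.** *Let $\pi:\mathbb F_2^L\to X'$ have $1/(2W)$-separated fibers. Let $h_1,\dots,h_M:X'\to\Omega$ be $(r,\eta)$-lossless, where $M\ge3L/\theta$. One can choose $\rho$ steps for each $j$ so that the final states $g_j(y)$, starting from $h_j(\pi(y))$, form an $(r,\eta+3\rho(\rho+2)\theta)$-lossless family.*

*Proof.* Let $\omega_j^i(y)$ be the state after $i$ steps and let $c_j^i(y)$ be its cell. We choose the steps for $i=1,\dots,\rho$ in turn, independently for different $j$.

Take $\phi$ uniformly at random. For each output of each $\ell_c$, draw $2W$ uniform coordinates, keep each with probability $1/2$, and add the ones kept. Such a sum distinguishes two given points of a fiber with probability at least $(1-1/e)/2>1/4$. So $\ell_c$ agrees on the two points with probability at most $\theta/6$.

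We require two properties of every set $B$ of at most $r$ points.

(a) *Few occupied states share a cell:*

$$\frac1M\sum_j\big(|\omega_j^{i-1}(B)|-|c_j^i(B)|\big)\le\theta|B|.$$

To bound the failure probability, reveal $\phi$ on the occupied states one at a time. Each lands in an already used cell with probability at most $r2^q/(|\Omega|-r)\le\theta/6$.

(b) *Few chosen pairs stay together.* Suppose $B$ lies in one fiber, and fix a split into $B_1,B_2$ that is as even as possible. For each $j$, consider each cell that receives a state occupied by both parts. Choose one such state, and one point of each part in it. We require that $\ell_c$ agrees on at most $\theta M|B|$ of the chosen pairs. Given the permutations, these agreements are independent events.

By (1), each property fails for a given $B$ with probability at most $2^{-3L|B|}$. Since $2\sum_{s\ge1}2^{Ls}2^{-3Ls}<1$, we can choose the steps so that both always hold.

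**Points in one fiber separate.** Let $B$ be as in (b). Before step $i$, take one representative of $B_1$ in each state it occupies, and likewise for $B_2$, including the chosen pairs. In each cell keep only one state, namely the chosen state if there is one. This discards at most two representatives per other state. Also discard one point of each chosen pair on which $\ell_c$ agrees.

The remaining representatives have distinct states after the step. By (a) and (b),

$$\mathrm{loss}_{\omega^i}(B)\le\mathrm{loss}_{\omega^{i-1}}(B_1)+\mathrm{loss}_{\omega^{i-1}}(B_2)+3\theta|B|.$$

The induction of Lemma 3.2 now shows that $g$ is $(r,3\rho\theta)$-lossless on each fiber.

**Separated points rarely merge.** Let $A$ be any set of at most $r$ points. For each $j$, weight the states before step $i$ by the number of points of $A$ in them. Among the states sent to each cell, designate one of largest weight. Call a point *displaced* if its state is not designated.

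For $\mu\in\{1,2,4,\dots,r\}$, let $n_j(\mu)$ count the undesignated states of weight at least $\mu$. Form $B\subseteq A$ by keeping each point independently with probability $1/\mu$. Each counted state, together with the designated state of its cell, is occupied by $B$ with probability at least $(1-1/e)^2>1/3$. Hence

$$\mathbb E_B\big[|\omega_j^{i-1}(B)|-|c_j^i(B)|\big]\ge n_j(\mu)/3.$$

By (a), the average of $n_j(\mu)$ over $j$ is at most $3\theta|A|/\mu$. The number of displaced points is at most $\sum_\mu\mu\,n_j(\mu)$. So on average at most $3(\rho+1)\theta|A|$ points are displaced at step $i$.

**Conclusion.** For each $j$, discard from $A$:

- all but a heaviest fiber among those with the same value of $h_j$;
- all points displaced at some step;
- all but one point of each fiber in each final state.

By (2) and the preceding bounds, the average fraction discarded is at most $\eta+3\rho(\rho+1)\theta+3\rho\theta$.

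Survivors from the same fiber end in different states. Survivors from different fibers start in different states. Neither is ever displaced, so every step sends them to different cells, and they too end in different states. □

### 4.2 Instantiating Lemma 4.1

**Lemma 4.2.** *Fix $0<\varepsilon<1/4$. For large $n$, let $w=\lceil n^\varepsilon\rceil$ and let $r=2^\rho\in[nw,2nw)$. There is a branching program of length at most $nw^4$ and width at most $nw^2$, with $k\in[nw,nw^2]$ marked layers, such that the nodes reached at the marked layers form an $(r,o(1))$-lossless family on $\{0,1\}^n$.*

*Proof.* Put $W=\lceil4w\ln n\rceil$ and $\theta=\rho^{-3}$. Then $|\Omega|=r\cdot\mathrm{polylog}(n)\le nw^2$.

Starting from $y_0=x$, apply Fact 3.3 until reaching the first string $y_a$ of length at most $w$. We have $w^a<n\le w^{a+1}$, so $a\le1/\varepsilon$. The length $L_b$ of $y_b$ is at most $w^{a-b+1}$. Let $y_{a+1}$ be the empty string. Every map $y_b\mapsto y_{b+1}$, including the last, has $1/(2W)$-separated fibers.

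For $b=a,\dots,0$, we construct $M_b=w^{a-b+2}\ge3L_b/\theta$ maps on $y_b$ by Lemma 4.1. For $b=a$ the initial maps are constants. For $b<a$ they are the maps just built for $y_{b+1}$, each repeated $w$ times. The final family has $k=w^{a+2}$ maps and is $(r,O(1/\rho))$-lossless.

The maps form a tree, in which a child is obtained from its parent by $\rho$ steps. Traverse this tree depth first. Perform a child's steps on entering it and undo them on leaving it. Mark the layers at which the leaves are reached.

A bit of $y_b$ is a parity of at most $W^b$ bits of $x$. So a step on $y_b$, or its inverse, takes $O(qW^{b+1})$ layers with node set $\Omega$. In each such layer the cell determines which variable to read, and the answer is added to one coordinate of the second component. The total length is

$$\sum_{b=0}^aM_b\cdot O(\rho qW^{b+1})=w^{a+3}\,\mathrm{polylog}(n)\le nw^4.\qquad\square$$

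**Theorem 3.** *Assume Conjecture B. For every $\varepsilon>0$, branching programs of size $n^{2+\varepsilon}$ contain pseudorandom functions. Hence they admit no non-trivial learner and no natural property. The same holds for switching networks.*

*Proof.* We may assume $\varepsilon<1$. Apply Lemma 4.2 with $\varepsilon/8$, and let $G$ be the resulting hypergraph on $[k]\times\Omega$.

For a secret $z$, run the program of Lemma 4.2 alongside the read-once program for $P_k$. At the $j$th marked layer, in state $\omega$, feed the constant $z_{(j,\omega)}$ to the latter program. This computes the entry of $f_{G,P_k}(z)$ indexed by $x$. The size is $n^2w^6k^{o(1)}=o(n^{2+\varepsilon})$.

Suppose circuits of size $2^{cn}$ distinguish this truth table from uniform with advantage $2^{-cn}$, for infinitely many $n$. Apply Lemma 2.1 with $M=2^{\Theta(n)}$ and $N=M^{20}$. Then $\log N=\Theta(n)$, so $r\ge(\log N)^{1+\varepsilon/16}$ and $\log N\le k\le(\log N)^2$. The resulting expanders contradict Conjecture B.

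Finally, switching networks simulate deterministic branching programs with constant overhead [Juk12]. □

## 5 Conclusion

Subject to Conjectures A and B, the size exponents in the algorithms of [ST17] are optimal for constant-depth circuits, branching programs and switching networks. Three questions remain.

- Can Corollary 3.5 be derived from an assumption about random instances? Our hypergraphs have $2^n$ edges but short descriptions, and we know no reduction to them from random hypergraphs.
- Are the exponents 2 for full-basis formulas and $3/2$ for span programs also optimal? Lemma 4.2 reuses a register with more than $n$ states, and we do not know how to do this in those models at the required size.
- Is there an attack on Goldreich's function over expanders that works for every predicate? By Theorem 2 and Fact 3.4, any natural proof that improves Håstad's exponent must provide one.

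## A Proof of Fact 3.4

Let $b=\lceil T^{1/(d-1)}\rceil$ and pad the program to length $b^{d-1}$. Take a node $v$ and a set $U$ of nodes $b^i$ layers later. We claim that the predicate "the computation from $v$ reaches $U$" has circuits of depth $i+1$ and size $2^{O(iSb)}$, both with an OR gate and with an AND gate at the output.

For $i=1$ the predicate is a decision tree of depth $b$, so it has a DNF and a CNF of the required size.

To go from $i$ to $i+1$, take an OR over the at most $2^{Sb}$ sequences $v=v_0,v_1,\dots,v_b$ of nodes spaced $b^i$ layers apart with $v_b\in U$. For each sequence, check that every $v_{j-1}$ leads to $v_j$, using the circuits with AND outputs. Merging adjacent AND gates gives depth $i+2$. At most one sequence passes, because the program is deterministic. To obtain an AND output, negate the circuit for the complement of $U$.

Now take $i=d-1$, with $v$ the start node and $U$ the set of accepting nodes. □
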